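# One Agent Short of Optimal, Strategyproof Multi-Item Exchange Can Require Exponential Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exchange markets with single-minded dichotomous preferences and strong individual rationality, strategyproofness is compatible with optimality under every feasibility constraint (Aziz, 2019). We ask whether it is also cheap whenever the allocation goal is cheap. For satisfying the maximum number of the $n$ agents, it is: $n+1$ calls to an exact algorithm suffice. This fails as soon as one agent may be lost. For every fixed $n\ge5$ and all large $m$, we construct a constraint on $\Theta(m)$ items under which constant-length lists of bundles suffice to come within one agent of the optimum. Yet every deterministic strategyproof mechanism that communicates $2^{o(m)}$ bits satisfies at most two agents on some instance where $n-2$ can be satisfied. A variant forces universally strategyproof mechanisms to lose a factor $\Omega(n)$. For constrained Pareto optimality, strategyproofness is cheap on the full preference domain. If no agent may be satisfied by her endowment, there are constraints under which it raises communication from linear to exponential, and others under which it makes a polynomial-time kidney exchange problem intractable unless NP = RP.

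## 1 Introduction

Exchanges of organs, goods and services are often modelled with dichotomous preferences: an agent either obtains one of her target bundles or she does not. Such markets have unusually good incentive properties. Aziz (2019) showed that two priority mechanisms are strategyproof under arbitrary feasibility constraints, provided that unsatisfied agents keep their endowments. One is constrained Pareto optimal, and the other also satisfies as many agents as possible.

Both mechanisms solve hard problems exactly. An agent can have exponentially many target bundles, so even collecting the necessary information may be out of reach. A natural strengthening of Aziz's theorems would say that any guarantee which is cheap to achieve is also cheap to achieve with a strategyproof mechanism. We examine how far this holds.

Our main result is a sharp threshold. An exact algorithm can always be made strategyproof with $n+1$ calls (Theorem 1). An additive error of a single agent rules out any such conversion. We construct markets with a fixed number of agents and many items in which short lists of bundles always yield all but one of the optimal number of satisfied agents (Theorem 2). In these markets, deterministic and universally strategyproof mechanisms lose a factor $\Omega(n)$ unless their communication is exponential in the number of items (Theorem 3 and its corollaries). The bound uses no complexity assumption. It also holds with no feasibility constraint, on a restricted preference domain (Theorem 4).

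We then turn to constrained Pareto optimality, where the answer depends on whether an agent may already be satisfied by her endowment. If she may, $n$ calls suffice (Theorem 1). If she may not, there are constraints under which Pareto optimal allocations are easy to find, but not by any mechanism that is strategyproof, even in expectation (Theorem 5).

## 2 Related Work

Roth et al. (2005) proved that priority mechanisms are strategyproof for pairwise kidney exchange. Hatfield (2005) allowed arbitrary constraints, and Aziz (2019) allowed arbitrary bundles. The last two results do not bound computation or communication.

Dughmi and Ghosh (2010) studied polynomial-time strategyproof approximation without money, including problems whose exact solution is strategyproof. Emek and Shpiro (2024) did so for exchange with bounded cycles. They remarked that they knew of no lower bound without money that exploits truthfulness and efficiency together. Our bounds exploit both, but they concern other constraints and do not settle the bounded-cycle case.

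With money, separations between truthful and non-truthful protocols are known for public projects (Papadimitriou et al., 2008) and for auctions (Assadi et al., 2020; Ron et al., 2024). The closest in form to ours is due to Dobzinski (2009). He gave a setting with an approximation scheme in which efficient deterministic truthful mechanisms have an unbounded ratio, although a universally truthful one has ratio 2. His proof characterises truthful mechanisms as affine maximisers on a domain of real valuations. Our agents have only two utility levels, and we use no such characterisation.

Rubinstein et al. (2021) separated the communication costs of different implementations of a fixed social choice function. Our lower bounds range over all strategyproof functions with a given guarantee. The use of set disjointness in allocation problems goes back to Nisan and Segal (2006). Studying the options left open by the other agents' reports follows the menu approach of Dobzinski (2016). We apply it to groups of agents who can only be satisfied together.

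## 3 Model and Concepts

We use the model of Aziz (2019). There are agents $N=\{1,\dots,n\}$ and items $O$, partitioned into endowments $e=(e_1,\dots,e_n)$. Agent $i$ has a private demand set $D_i\subseteq 2^O$. A bundle *satisfies* her if it contains a member of $D_i$. Endowments are public, which only strengthens our lower bounds.

An allocation $x$ gives the agents disjoint bundles, and leftover items are discarded. It is *strongly individually rational (S-IR)* if every agent $i$ is satisfied or has $x_i\supseteq e_i$. A *constraint* $\rho$ is a fixed set of allocations containing $e$. An allocation is *feasible* for the profile $D$ if it lies in $\rho$ and is S-IR.

Let $W_D(x)$ be the set of agents satisfied by $x$, and let $\mathrm{OPT}(D)$ be its largest size over feasible $x$. A feasible $x$ is *(constrained) Pareto optimal* if no feasible $y$ has $W_D(y)\supsetneq W_D(x)$.

An agent is *content* if her endowment satisfies her. The *full domain* contains all profiles. The *needy domain* contains those in which nobody is content, as in kidney exchange among incompatible pairs.

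**Mechanisms.** A mechanism maps each profile in its domain to a feasible allocation, so all our mechanisms are S-IR. It is *strategyproof* if no unsatisfied agent can become satisfied by misreporting. A randomised mechanism is *universally strategyproof* if it is strategyproof for every outcome of its coins. It is *strategyproof in expectation* if no misreport raises an agent's probability of being satisfied. The latter requirement is weaker.

Aziz's *constrained priority* mechanism (CP) lexicographically maximises the indicator vector of $W_D(x)$. His *constrained utilitarian priority* mechanism (CUP) does so among allocations satisfying $\mathrm{OPT}(D)$ agents.

**Communication.** Agents write bits on a common blackboard and share random coins. The transcript and the coins determine the allocation. A mechanism *uses $\kappa$ bits*, where $\kappa\ge1$, if some protocol computes it with at most $\kappa$ bits in the worst case. Local computation is free.

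We need two standard results.

**Fact 1** (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). *There is $c_0>0$ such that two players holding $I,J\subseteq[k]$ need at least $c_0k$ bits to decide whether $I\cap J=\emptyset$ with error at most $1/3$, even with shared coins.*

**Fact 2** (McDiarmid, 1989). *Let $f$ be a function of $m$ independent bits that changes by at most one when one bit changes. For $h\ge0$, each of $\Pr[f\ge \mathbb Ef+h]$ and $\Pr[f\le \mathbb Ef-h]$ is at most $\exp(-2h^2/m)$.*

## 4 Exact optimisation makes strategyproofness cheap

We begin with a form of the consistency argument of Hatfield (2005) and Aziz (2019).

**Lemma 1.** *Fix a linear order $\succeq$ on the subsets of $N$ that ranks every set above its proper subsets. A mechanism that always maximises $W_D(x)$ in this order is strategyproof.*

*Proof.* Let $x$ be the outcome at $D$, and let $y$ be the outcome at a profile $D'$ in which $i$ misreports. Suppose that $y$ truly satisfies $i$ and $x$ does not. Then $y$ is feasible for $D$, and $W_D(y)\supseteq W_{D'}(y)$. Since $x_i\supseteq e_i$, the allocation $x$ is feasible for $D'$, and $W_{D'}(x)\supseteq W_D(x)$. Hence
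$$W_D(x)\succeq W_D(y)\succeq W_{D'}(y)\succeq W_{D'}(x)\succeq W_D(x).$$
So $W_D(x)=W_D(y)$, a contradiction. ∎

**Theorem 1.** *Let $\rho$ be any constraint.*

*(i) On the full or the needy domain, $n+1$ calls to an algorithm that always satisfies $\mathrm{OPT}(D)$ agents yield a strategyproof mechanism that does the same.*

*(ii) On the full domain, $n$ calls to an algorithm that always returns a Pareto optimal allocation yield a strategyproof mechanism that does the same.*

*Proof.* (i) Let $D^R$ be obtained from $D$ by emptying the demand sets of the agents in $R$. Every allocation feasible for $D^R$ is feasible for $D$. Conversely, an allocation feasible for $D$ that satisfies nobody in $R$ is feasible for $D^R$. Thus $\mathrm{OPT}(D^R)=\mathrm{OPT}(D)$ exactly when some optimal allocation for $D$ satisfies nobody in $R$.

Compute $\mathrm{OPT}(D)$ and start with $R=\emptyset$. For $i=1,\dots,n$, add $i$ to $R$ if $\mathrm{OPT}(D^{R\cup\{i\}})=\mathrm{OPT}(D)$. Return the allocation computed for the final $R$. Among the satisfied sets of maximum size, it has the lexicographically smallest indicator vector. Lemma 1 applies.

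(ii) Given $S\subseteq N$, add $e_i$ to $D_i$ for every $i\notin S$. The feasible allocations do not change, and each of them now satisfies everyone outside $S$. A Pareto optimal allocation for the new profile therefore satisfies all of $S$ exactly when some feasible allocation does.

Start with $S=\emptyset$. For $i=1,\dots,n$, add $i$ to $S$ if this test succeeds for $S\cup\{i\}$. Return the allocation from the last successful test, or $e$ if there is none. This computes CP, which is Pareto optimal and is strategyproof by Lemma 1. ∎

The deletion procedure in (i) is in the spirit of the reverse rejecting rule of Aziz and Brandl (2021). In both reductions, each agent can modify her own input and announce whether she is satisfied. A protocol using $\kappa$ bits thus becomes a strategyproof one using $(n+1)(\kappa+n)$ bits.

## 5 Shortlist Mechanisms

We now construct markets in which very little information suffices to come within one agent of the optimum.

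Fix $r\ge2$ and $L\ge1$. The market $\mathcal E(r,L,m)$ has $n=2r+L$ agents: $r$ *couples* $(\alpha_j,\beta_j)$ and $L$ *followers*. Each partner in a couple owns $2m$ items, labelled $(l,v)\in[m]\times\{0,1\}$. Agent $\alpha_j$ also owns one voucher for each follower. Each follower owns one item. For fixed $r$ and $L$ there are $\Theta(m)$ items.

A partner *receives the string* $a\in\{0,1\}^m$ if her bundle consists of the other partner's items $(l,a_l)$ for $l\in[m]$. Let $\mathrm{ag}(a,b)$ count the positions in which $a$ and $b$ agree. Define
$$\theta_L=1,\qquad \theta_{t-1}=\theta_t^4/512,\qquad Q(a,b)=\bigl|\{t\in[L]:\mathrm{ag}(a,b)\ge\theta_tm\}\bigr|.$$
The constraint $\rho$ consists of $e$ and all allocations of the following form.

- One couple $j$ trades: $\alpha_j$ receives a string $a$ and $\beta_j$ receives a string $b$.
- At most $Q(a,b)$ followers give up their items for their vouchers from $\alpha_j$.
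- Everyone else keeps exactly her endowment.

**Example 1.** Let $L=2$. Both followers may trade if $a=b$. One may trade if $a$ and $b$ agree in at least $m/512$ positions. Finding a string acceptable to both partners is a set disjointness problem on $2^m$ elements. The next lemma shows that if such a string exists, a pair with enough agreement for one follower is easy to find.

**Lemma 2.** *Let $A\subseteq\{0,1\}^m$ be nonempty and let $0<\theta\le1$. There is a nonempty $A'\subseteq A$ with $|A'|\le4/\theta$ such that, whenever $a\in A$ and $\mathrm{ag}(a,b)\ge\theta m$, some $a'\in A'$ has $\mathrm{ag}(a',b)\ge\theta^2m/8$.*

*Proof.* View strings as $m$-element subsets of $[m]\times\{0,1\}$, so that agreement is intersection size. Repeatedly select a member of $A$ that covers at least $\theta m/2$ new elements, until none exists. Between one and $4/\theta$ strings are selected. Their union $U$ has $|a\setminus U|<\theta m/2$ for every $a\in A$. If $|a\cap b|\ge\theta m$, then $|U\cap b|>\theta m/2$. Hence some selected string meets $b$ in at least $\theta^2m/8$ elements. ∎

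**Theorem 2.** *In $\mathcal E(r,L,m)$ on the full domain, each agent can choose a list of at most $36L/\theta_1^2+r+1$ bundles, using only her own demand set, so that CUP applied to the lists returns a feasible allocation satisfying at least $\mathrm{OPT}(D)-1$ agents. For fixed $r$ and $L$, this takes one round and $O(m)$ bits.*

*Proof.* A partner considers the set of strings that satisfy her. If it is nonempty, she lists the strings given by Lemma 2 for $\theta=\theta_t$ and for $\theta=\theta_t^2/8$, for every $t\in[L]$. A follower lists those of her vouchers that satisfy her. A content agent also lists her endowment. The length bound follows. Every listed bundle satisfies the agent who lists it, so an allocation feasible for the lists is feasible for $D$.

Let $x$ be optimal for $D$. If $x=e$, it satisfies the same agents under the lists. Otherwise a couple receives strings $a,b$, which satisfy the partners by S-IR. Put $t=Q(a,b)$.

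If $t\ge2$, Lemma 2 gives a listed $a'$ with $\mathrm{ag}(a',b)\ge\theta_t^2m/8$. It then gives a listed $b'$ with
$$\mathrm{ag}(a',b')\ge\theta_t^4m/512=\theta_{t-1}m.$$
Thus $Q(a',b')\ge t-1$. If $t\le1$, any listed pair has this property. Replace $a,b$ by $a',b'$ and cancel at most one follower's trade. The result is feasible for the lists and satisfies at least $\mathrm{OPT}(D)-1$ agents under them. CUP does at least as well. ∎

## 6 Impossibility Results

An agent may be able to manipulate the shortlist mechanism by listing a different bundle. We show that this cannot be repaired cheaply, even if almost all of the welfare is given up.

Call a set of agents a *team* if, on the profiles under consideration, every feasible allocation satisfies all of them or none. In the first case the team is *served*. A couple whose partners demand sets of strings $A$ and $B$ is a team. Given a mechanism and fixed reports of the other agents, let $q(A,B)$ be the probability that the couple is served. We write $q(a,b)$ for $q(\{a\},\{b\})$.

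**Lemma 3.** *Under a mechanism that is strategyproof in expectation, enlarging the demand sets of a team's members cannot lower its probability of being served. For a couple, moreover,*
$$q(A,B)\le\sum_{a\in A}\sum_{b\in B}q(a,b).$$

*Proof.* A member with a larger demand set could report the smaller one. Her probability of satisfaction, which is the team's probability of being served, therefore cannot fall when her set grows. Enlarging the sets one at a time proves the first claim.

If the first partner truly demands only $a$ and reports $A$, she is satisfied with probability at most $q(\{a\},B)$. A union bound gives $q(A,B)\le\sum_{a\in A}q(\{a\},B)$. Apply the same argument to the second partner. ∎

**Lemma 4.** *There is an absolute constant $C$ with the following property. Consider a couple under a mechanism that is strategyproof in expectation and uses $\kappa$ bits. Let $a^1,b^1,\dots,a^k,b^k$ be jointly distributed random strings with $\mathbb E\,q(a^i,b^i)\ge p$ for all $i$ and $\mathbb E\,q(a^i,b^{i'})\le p'$ for all $i\ne i'$, where $p'\ge0$. Then*
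$$p\le2k^2p'+C\kappa/k.$$

*Proof.* We may assume $p>2k^2p'$. Two players holding $I,J\subseteq[k]$ sample the strings with shared coins. They simulate the mechanism on $A=\{a^i:i\in I\}$ and $B=\{b^i:i\in J\}$. One more bit announces whether the couple is served. By Lemma 3, this happens with probability at least $p$ if $I$ and $J$ intersect. If they are disjoint, the probability is at most $k^2p'<p/2$.

The players repeat the experiment independently $\lceil48/p\rceil$ times. They declare an intersection if the couple is served in at least a $3p/4$ fraction of the runs. By Chebyshev's inequality, the error is at most $1/3$. They use at most $98\kappa/p$ bits, so Fact 1 gives $p\le98\kappa/(c_0k)$. ∎

### Satisfying many agents

A mechanism need not distinguish equal strings from nearly equal ones, so a single use of Lemma 4 is not enough. We apply it along a sequence of agreement levels. This shows that a cheap mechanism which sometimes rejects a couple with very little agreement must usually reject a couple with full agreement.

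Put $\delta=\theta_1/3$. For $z\in\{0,1\}^m$, let $A_z$ and $B_z$ be the Hamming balls of radius $\delta m$ around $z$ and around its complement $\bar z$. Every $a\in A_z$ and $b\in B_z$ satisfy
$$\mathrm{ag}(a,b)\le2\delta m<\theta_1m,\qquad\text{so}\qquad Q(a,b)=0. \tag{1}$$

**Lemma 5.** *For every $L$ there is $\gamma>0$ such that the following holds for all sufficiently large $m$. Consider a deterministic strategyproof mechanism using $\kappa\le2^{\gamma m}$ bits, a couple, and fixed reports of the other agents. If $q(A_z,B_z)=0$ for at least a $1/m$ fraction of the strings $z$, then $q(a,a)=1$ for at most a $2^{-\gamma m}$ fraction of the strings $a$.*

*Proof.* Define a distribution $\mu_t$ on pairs $(a,b)$ as follows. The string $a$ is uniform. Independently of $a$ and of each other, the positions are agreements with probability $2^{-t}$. Let $\varepsilon_t=\mathbb E_{\mu_t}q(a,b)$. Under $\mu_0$ we have $a=b$, so we must bound $\varepsilon_0$.

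Choose an integer $T$ with $2^{-T}\le\delta/4$. Put
$$\gamma_t=\frac{\delta^2}{8\cdot6^{T-t}},\qquad\gamma=\gamma_0.$$
We prove $\varepsilon_t\le2^{-\gamma_tm}$ by downward induction from $t=T$.

*Base case.* Let $Z=\{z:q(A_z,B_z)=0\}$, and let $f(a)$ be the Hamming distance from $a$ to $Z$. By Fact 2,
$$1/m\le\Pr[f=0]\le\exp\bigl(-2(\mathbb Ef)^2/m\bigr).$$
Hence $\mathbb Ef\le\delta m/4$ for large $m$. Under $\mu_T$, the agreement $\mathrm{ag}(a,b)$ also has mean at most $\delta m/4$. By Fact 2 again, both $f(a)$ and $\mathrm{ag}(a,b)$ are below $\delta m/2$, except with probability at most $2\exp(-\delta^2m/8)$.

When both are below $\delta m/2$, some $z\in Z$ lies within distance $\delta m/2$ of $a$, and $b$ lies within distance $\delta m/2$ of $\bar a$. So $a\in A_z$ and $b\in B_z$, and Lemma 3 gives $q(a,b)=0$. Therefore, for large $m$,
$$\varepsilon_T\le2\exp(-\delta^2m/8)\le2^{-\gamma_Tm}.$$

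*Inductive step.* Let $Y\subseteq[m]$ contain each position independently with probability $2^{-t}$. Independently, draw uniform strings $y,u^1,\dots,u^k$. Set
$$(a^i_l,b^i_l)=\begin{cases}(u^i_l,\,u^i_l)&\text{if } l\in Y,\\ (y_l,\,1-y_l)&\text{if } l\notin Y.\end{cases}$$
The string $a^i$ is uniform and independent of $Y$, and it agrees with $b^i$ exactly on $Y$. So $(a^i,b^i)$ has law $\mu_t$.

For $i\ne i'$, the strings $a^i$ and $b^{i'}$ agree exactly on $\{l\in Y:u^i_l=u^{i'}_l\}$. This set is independent of $a^i$ and contains each position independently with probability $2^{-t-1}$. So $(a^i,b^{i'})$ has law $\mu_{t+1}$. Lemma 4 gives, for every $k$,
$$\varepsilon_t\le2k^2\varepsilon_{t+1}+C\kappa/k.$$

Put $h=\gamma_{t+1}m/5=6\gamma_tm/5$ and $k=\lceil2^{2h}\rceil$. Since $\varepsilon_{t+1}\le2^{-5h}$ and $\kappa\le2^h$, we obtain
$$\varepsilon_t\le(8+C)2^{-h}\le2^{-\gamma_tm}$$
for large $m$. The number of steps depends only on $L$, so one lower bound on $m$ serves for all of them. ∎

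**Theorem 3.** *For all $r\ge2$ and $L\ge1$ there is $\gamma>0$ such that the following holds for all sufficiently large $m$. Let a mechanism for $\mathcal E(r,L,m)$ be universally strategyproof, even just on the needy domain, and use at most $2^{\gamma m}$ bits. Then on some profile with $\mathrm{OPT}=L+2$, it satisfies more than two agents with probability at most $1/r+2/m$.*

*Proof.* Fix the coins, so that the mechanism is deterministic and strategyproof. Let every follower demand any one of her vouchers. Draw independent uniform strings $z^1,\dots,z^r,a$. In the profile $D^0$, each couple $i$ demands $(A_{z^i},B_{z^i})$. The profile $D^j$ is the same, except that couple $j$ demands $(\{a\},\{a\})$.

Since $Q(a,a)=L$, we have $\mathrm{OPT}(D^j)=L+2$. By (1), a feasible allocation for $D^j$ that does not serve couple $j$ satisfies at most two agents.

Let $p_j$ be the probability that couple $j$ is served at $D^0$. At most one couple is served, so $\sum_jp_j\le1$. Call a value of $(z^i)_{i\ne j}$ *favourable* if couple $j$ is then served at $D^0$ for more than a $1-1/m$ fraction of the strings $z^j$. A favourable value occurs with probability at most $p_j/(1-1/m)$. For every other value, Lemma 5 applies. Hence
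$$\Pr[\text{couple }j\text{ is served at }D^j]\le\frac{m}{m-1}\,p_j+2^{-\gamma m}.$$

For uniform $j\in[r]$ and large $m$, the average of this bound is at most $1/r+2/m$. The distribution of $D^j$ does not depend on the coins. Averaging over the coins therefore yields a profile as claimed. ∎

**Corollary 1.** *Fix $n\ge5$. In $\mathcal E(2,n-4,m)$, every deterministic strategyproof mechanism using $2^{o(m)}$ bits satisfies, for large $m$, at most two agents on some profile where $n-2$ can be satisfied.*

*Proof.* The probability in Theorem 3 is less than one, so it is zero. ∎

**Corollary 2.** *Fix $n\ge8$ divisible by four. In $\mathcal E(n/4,n/2,m)$, every universally strategyproof mechanism using $2^{o(m)}$ bits satisfies at most $4+o(1)$ agents in expectation on some profile where $n/2+2$ can be satisfied.*

*Proof.* By Theorem 3, the expectation is at most $2+L(1/r+2/m)=4+n/m$. ∎

These bounds are tight in three respects. The additive error of one cannot be reduced to zero, by Theorem 1. Exponential communication suffices, since the agents can report everything and run CUP. Finally, on the needy domain, serving the first couple that is able to trade is cheap and strategyproof, and it satisfies two agents whenever any trade is possible.

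The quota $Q$ need not be imposed by the designer. It can arise from scarcity alone.

**Theorem 4.** *For all $r\ge2$, $L\ge1$ and sufficiently large $m$, there is a market with $2r+L+1$ agents, $\Theta(m)$ items and no constraint other than S-IR, together with a restricted domain of demand sets, such that:*

*(i) $O(m)$ bits suffice to satisfy at least $\mathrm{OPT}-1$ agents;*

*(ii) every universally strategyproof mechanism using at most $2^{\gamma m}$ bits, with $\gamma$ as in Theorem 3, satisfies more than three agents with probability at most $1/r+2/m$ on some profile with $\mathrm{OPT}=L+3$.*

*Proof.* Remove the vouchers from $\mathcal E(r,L,m)$. Add a donor who owns one item, the *key*, and has demand set $\{\emptyset\}$. Partners demand arbitrary sets of strings, except that every bundle demanded by an $\alpha_j$ also includes the key.

A *matched pair* consists of the two items with the same label in one couple. Let $w_0=0$ and $w_t=\lceil\theta_tm\rceil$. Follower $t$ has a fixed, public demand: any $w_t-w_{t-1}$ matched pairs. For large $m$ these numbers are positive and increasing. So any $t$ followers need at least $w_t$ pairs, and the first $t$ need exactly $w_t$.

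A satisfied partner takes items from the other partner, who must then be satisfied by S-IR. Thus each couple is a team. Because of the key, at most one couple is served. Unserved couples keep all their items.

Suppose a couple is served with strings $a,b$. Its pair $(l,v)$ is free only if $a_l=b_l\ne v$. So at most $\mathrm{ag}(a,b)$ pairs are free, with equality if the partners take nothing extra. The largest number of followers who can be satisfied is therefore $Q(a,b)$.

These are the only properties of the market used in Theorems 2 and 3. Their proofs apply with the donor as one additional satisfied agent, and only the partners need to send lists. ∎

### Pareto optimality

Theorem 1(ii) relies on making agents content. We show that it fails without them.

**Theorem 5.** *Consider the needy domain, and mechanisms that are strategyproof in expectation and always return a Pareto optimal allocation.*

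*(i) For every $m$ there is a constrained market with $n=8m+4$ agents in which a Pareto optimal allocation can be found with $O(n)$ bits, but every such mechanism needs $2^{\Omega(n)}$ bits.*

*(ii) There is a family of kidney exchange markets (single-item endowments and target bundles) with polynomial-time decidable constraints in which a Pareto optimal allocation can be found in polynomial time, but no such mechanism runs in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Both parts use one construction. There are two teams $G_1,G_2$. Each has a set of internal trades, specified below, and each trade is either *regular* or *irregular*. A team's regular trades have distinct codes in $\{0,1\}^m$.

Each team $G_j$ has an associated set $X_j$ of $2m$ *switches*, labelled by $[m]\times\{0,1\}$. A switch consists of two further agents who own one item each and may only swap with each other. The switches $(l,0)$ and $(l,1)$ of one set $X_j$ form a *twin*. The constraint allows $e$ and the following allocations, in which everyone not mentioned keeps her endowment.

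- Type (a): the two switches of one twin swap.
- Type (b$_j$): $G_j$ makes a regular trade with code $c$, the switches $(l,c_l)$ of $X_j$ swap, and all switches of $X_{3-j}$ swap.
- Type (c): both teams make irregular trades, and all switches swap.

On the needy domain, a feasible allocation satisfies exactly the agents who trade. Call a switch *open* if its swap satisfies both its agents. Call a team's trade *acceptable* if it satisfies all members. Note that only types (b$_1$) and (c) can Pareto dominate a twin in $X_2$.

*Finding a Pareto optimal allocation.* First suppose that all switches are open. If both teams have acceptable irregular trades, type (c) satisfies everyone. Otherwise one team, say $G_1$, has none, and type (c) is infeasible.

- If $G_1$ has an acceptable trade, that trade is regular. The resulting allocation of type (b$_1$) is Pareto optimal, since all feasible allocations serving $G_1$ satisfy equally many agents.
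- If $G_1$ has no acceptable trade, any twin in $X_2$ is Pareto optimal.

Now suppose that some switch, say in $X_2$, is not open. Types (b$_1$) and (c) are infeasible.

- If $X_2$ contains an open twin, that twin is Pareto optimal.
- Otherwise at most one code has all its switches in $X_2$ open, so there is at most one candidate of type (b$_2$). If it is feasible, it is Pareto optimal. If not, return an open twin in $X_1$, or $e$ if there is none.

Besides inspecting the switches, this procedure needs three operations: finding an acceptable trade, finding an acceptable irregular trade, and testing one code.

*What a Pareto optimal mechanism must do.* Let all switches be open. Draw independent uniform regular trades $\tau_1,\tau_2$, and let each team member demand only her bundle in her team's trade. In both applications below, $\tau_j$ is then the only trade acceptable to $G_j$.

Types (b$_1$) and (b$_2$) are both feasible. Between them they dominate $e$ and every twin, so some team must be served. Thus, for uniform $j\in\{1,2\}$,
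$$\Pr[G_j\text{ is served}]\ge1/2. \tag{2}$$
Moreover, while $G_{3-j}$ keeps this report, type (c) is infeasible. Whatever $G_j$ reports, it can then be served only by a regular trade.

*Part (i).* Let each team be a couple as in Section 5, without vouchers. A trade is a pair of strings $(a,b)$. It is regular if $a=b$, and its code is then $a$. For the first two operations, each partner announces two acceptable strings, or all of them if she has fewer. Testing a code takes two bits. The procedure therefore uses $O(m)$ bits.

By (2), we can fix $j$ and $\tau_{3-j}$ so that couple $j$ has $\mathbb E_a\,q(a,a)\ge1/2$. We also have $q(a,b)=0$ for $a\ne b$. Apply Lemma 4 with $k=2^m$, letting $a^i=b^i$ run through all strings in uniformly random order. It gives $\kappa\ge2^m/(2C)$.

*Part (ii).* Let each team have $g$ agents with one item each, where $g$ is divisible by three. A trade is a permutation $\tau$ of the team's items with no fixed point. It is regular if all its cycles have length three. Its code is its permutation matrix, so $m=g^2$. The constraint is decidable in polynomial time.

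An acceptable trade is a perfect matching in a bipartite graph. A trade is irregular exactly when $\tau^3(i)\ne i$ for some $i$. To find an acceptable irregular trade, try all such values of $i,\tau(i),\tau^2(i),\tau^3(i)$ and complete each by matching if possible. Testing a code is immediate. So the procedure runs in polynomial time.

For hardness, we use the NP-complete problem of deciding whether the vertices of a graph $H$ can be partitioned into triangles (Garey and Johnson, 1979, problem GT11). Let $H$ have $g$ vertices. Choose $j$ and $\tau_{3-j}$ as in (2), with all switches open. Identify the vertices of $H$ with the members of $G_j$ by a uniformly random bijection, and let each member demand any one of her neighbours' items. Run the mechanism, and accept if $G_j$ is served.

If $H$ has no triangle partition, $G_j$ has no acceptable regular trade, so we never accept. If it has one, fix an orientation of its triangles. The random bijection maps it to a uniform regular trade $\tau_j$, independent of $\tau_{3-j}$. The reported demand sets contain those of $\tau_j$. By (2) and Lemma 3, we accept with probability at least $1/2$. A polynomial-time mechanism would therefore give $\mathrm{NP}=\mathrm{RP}$. ∎

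## 7 Conclusions

Under single-minded dichotomous preferences and S-IR, strategyproofness costs no welfare, and it adds little to the cost of exact maximisation. Neither fact protects goals that fall just short of the maximum. Under suitable constraints, a guarantee within one agent of the optimum is cheap, while cheap strategyproof mechanisms lose a linear factor. Pareto optimality shows a similar gap in cost when no agent may be content.

Several questions remain. The constant $\gamma$ in Theorem 3 is doubly exponentially small in $L$, so the theorem concerns markets with many more items than agents. That theorem also does not cover mechanisms that are only strategyproof in expectation. Finally, our markets are built for the purpose, and we do not know whether a bound on cycle length alone produces such a gap.
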